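# On the price of relaxing strong convexity in primal-dual dynamics with linear equality constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how slow the primal-dual gradient flow can be when the objective is a smooth strongly convex function, with fixed moduli, composed with a singular linear map. The flow is globally exponentially stable exactly when an observability condition holds, and we measure its speed by the time needed to halve the distance to the equilibria. For stable problems with $n$ variables, at most $d$ flat directions ($1\le d<n$), and integer matrices of norm at most $h\ge9$, the worst-case time is $h^{\Theta(n+d^2)}$. For stable consensus problems on expanders of degree at most $\Delta\ge9$, in which at most $d\ge12$ agents have no cost and form connected clusters of size at most $s$ ($6\le s\le d$), it is $\Delta^{\Theta(sd)}$. The lower bounds hold for every admissible objective, although all nonzero singular values are bounded below by an absolute constant. Thus, rate estimates in terms of extreme singular values do not survive the relaxation of strong convexity on quadratic terms.**

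***Index Terms*— Global exponential stability, gradient flow dynamics, lower bounds, observability, primal-dual methods.**

## I. Introduction

This letter concerns the convex program

$$\underset{x}{\text{minimize}}\;\; f(x)\qquad\text{subject to}\;\; Ex-q=0 \tag{1}$$

in which $x\in\mathbb R^n$ and the matrix $E\in\mathbb R^{m\times n}$ may be rank deficient. Our subject is the speed of the associated primal-dual gradient flow [1],

$$\dot x=-\nabla f(x)-E^Ty,\qquad \dot y=Ex-q. \tag{2}$$

For smooth strongly convex $f$ and full-row rank $E$, these dynamics are globally exponentially stable [2]. Ozaslan and Jovanović [3] removed the rank condition by observing that trajectories are perpendicular to the affine set of equilibria. Their rate is a simple function of the moduli of $f$ and the extreme nonzero singular values of $E$, and it was sharpened in [4]. They also remark in [3] that strong convexity can be relaxed for quadratic terms, because asymptotic and exponential stability coincide for linear systems.

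However, that equivalence gives no rate, and objectives with flat directions are common. Examples are rank-deficient least-squares terms and networks in which some agents only relay information. This leads us to ask: *When quadratic terms are allowed to be degenerate and (2) is still exponentially stable, how slow can it be?*

Holding and Lestas [5] characterized the persistent oscillations of (2) by an eigenvector condition, without quantifying convergence in their absence. Chen and Li [6] proved global exponential stability with a degenerate quadratic term when the block of $E$ that multiplies the strongly convex variables has full row rank. That hypothesis fails for consensus constraints on any graph with a cycle. The results in [7], [8] concern flows based on augmented Lagrangians. We are not aware of matching worst-case bounds for (2) with flat directions.

We give such bounds for integer data, up to absolute constants in the exponent. With $n$ variables, at most $d\geq1$ flat directions, and matrix norms at most $h$, the worst-case settling time of a stable flow is $h^{\Theta(n+d^2)}$ (Theorems 2 and 4). On expanders of degree at most $\Delta$ with at most $d$ relays in clusters of size at most $s$, it is $\Delta^{\Theta(sd)}$ (Theorem 5). Both statements are for fixed moduli and the parameter ranges given in the abstract. For instance, one hundred relays in a network of degree at most nine can make the settling time finite but larger than $10^{86}$, whatever admissible costs the other agents have.

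Control costs that are exponential in the dimension are familiar for networks [9]. The quadratic exponent found here has an arithmetic origin. Its closest relatives are Mignotte's polynomials with nearby roots [10] and the integer matrices with tiny eigenvalue gaps in [11]. We borrow their idea of raising an exponentially small number to a high power. The matrices in [11] are not symmetric, however, so they cannot play the role of $E^TE$.

Section II sets up the problem. Section III bounds the settling time from above, and Section IV bounds it from below. Section V treats networks, and Section VI closes with remarks.

*Notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathcal R(\cdot)$ and $\mathcal N(\cdot)$ for range and null space, and $\underline\sigma(\cdot)$ for the smallest nonzero singular value. Throughout, $A:=E^TE$ and $z:=(x,y)$.

## II. Background

*Assumption 1:* The objective is $f(x)=g(Cx)+\langle c,x\rangle$, where $g$ is $m_g$-strongly convex with an $L_g$-Lipschitz continuous gradient. Moreover, $E\ne0$ and (1) has a solution.

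This class contains every sum of a convex quadratic and a smooth strongly convex function of some of the variables. We call the vectors in $\mathcal N(C)$ *flat directions* and set $\mathcal K:=\mathcal N(C)\cap\mathcal N(E)$.

Any two equilibria of (2) satisfy $\langle\nabla g(Cx)-\nabla g(Cx'),C(x-x')\rangle=0$, and hence $Cx=Cx'$. The equilibrium set is therefore affine,

$$\mathcal Z^\star=(x^\star+\mathcal K)\times(y^\star+\mathcal N(E^T)).$$

Let $z^\star$ be the projection of $z(0)$ onto $\mathcal Z^\star$. With $\tilde z:=z-z^\star$ and $\widetilde{\nabla g}:=\nabla g(Cx)-\nabla g(Cx^\star)$, the dynamics read

$$\dot{\tilde z}=J\tilde z-\begin{bmatrix}C^T\widetilde{\nabla g}\\0\end{bmatrix},\qquad J:=\begin{bmatrix}0&-E^T\\E&0\end{bmatrix}. \tag{3}$$

The right-hand side lies in $\mathcal S:=\mathcal K^\perp\times\mathcal R(E)$. This is the perpendicular motion of [3], and it gives $\tilde z(t)\in\mathcal S$ and $\mathbf{dist}(z(t),\mathcal Z^\star)=\|\tilde z(t)\|$. Skew symmetry of $J$, strong convexity, and cocoercivity yield

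$$-\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|\tilde z\|^2=\langle\widetilde{\nabla g},C\tilde x\rangle\ge\max\big(m_g\|C\tilde x\|^2,\;\|\widetilde{\nabla g}\|^2/L_g\big). \tag{4}$$

We define the *settling time* as

$$\tau:=\inf\{t>0\,:\,\|\tilde z(t)\|\le\tfrac12\|\tilde z(0)\|\ \text{ for every } z(0)\}.$$

If $\tau$ is finite, then $\|\tilde z(t)\|\le2\cdot2^{-t/\tau}\|\tilde z(0)\|$. Conversely, any global estimate $\|\tilde z(t)\|\le\beta\mathrm e^{-\rho t}\|\tilde z(0)\|$ requires $\rho\le\log(2\beta)/\tau$. Global exponential stability is thus equivalent to $\tau<\infty$.

## III. Global Exponential Stability with Flat Directions

The following condition is the one that excludes oscillations in [5].

*Assumption 2:* No eigenvector of $A$ with a nonzero eigenvalue belongs to $\mathcal N(C)$.

Let $\delta$ be the largest number in $[0,1]$ for which

$$\delta^2\|x\|^2\le\|(A-\mu I)x\|^2+\|Cx\|^2\qquad\text{for all }\mu\in\mathbb R,\ x\in\mathcal K^\perp. \tag{5}$$

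For a unit vector $x$, the right-hand side is smallest at $\mu=\langle x,Ax\rangle$. By compactness, Assumption 2 implies $\delta>0$. In this section, $h\ge2$ is an upper bound on $\|C\|$ and $\|E\|$, and $\sigma:=\min(1,\underline\sigma(E))$.

*Theorem 1:* Under Assumptions 1 and 2, dynamics (2) are globally exponentially stable, and

$$\tau\le\frac{1600\,h^6\,(L_g+1/m_g)}{\sigma^2\delta^2}.$$

*Proof:* Set $\kappa:=\sigma\delta/(10h^2)$. We first show that, for real $\omega$ and all $z$ in the complexification of $\mathcal S$,

$$\kappa^2\|z\|^2\le\eta^2:=\|(\mathrm i\omega I-J)z\|^2+\|Cx\|^2. \tag{6}$$

This is clear for $|\omega|\ge2h$, since $\|J\|\le h$. Otherwise, let $r_1:=\mathrm i\omega x+E^Ty$ and $r_2:=\mathrm i\omega y-Ex$ be the two blocks of $(\mathrm i\omega I-J)z$. Then

$$(A-\omega^2I)x=\mathrm i\omega r_1-E^Tr_2.$$

Applying (5) to real and imaginary parts gives $\delta\|x\|\le3h\eta$. Since $y$ lies in the range of $E$,

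$$\sigma\|y\|\le\|E^Ty\|\le\eta+2h\|x\|\le7h^2\eta/\delta,$$

and (6) follows.

We pass to the time domain with the cutoff argument used for conservative linear systems in [12], [13]. Let $\chi(t):=\sin(\pi t/t_1)$ on $[0,t_1]$ and $\chi:=0$ elsewhere. Apply (6) to the Fourier transform of $\chi\tilde z$. Plancherel's theorem and (3) give

$$\kappa^2\int\chi^2\|\tilde z\|^2\le2\int\dot\chi^2\|\tilde z\|^2+\int_0^{t_1}\big(2h^2\|\widetilde{\nabla g}\|^2+\|C\tilde x\|^2\big).$$

By (4), $\|\tilde z\|$ is nonincreasing and the last integral is at most $G\|\tilde z(0)\|^2/2$, where $G:=2h^2L_g+1/m_g\ge5$. Consequently,

$$\|\tilde z(t_1)\|^2\le\Big(\frac{2\pi^2}{\kappa^2t_1^2}+\frac{G}{\kappa^2t_1}\Big)\|\tilde z(0)\|^2 .$$

For $t_1=8G/\kappa^2$, each term in parentheses is at most $1/8$. Thus $\tau\le8G/\kappa^2$, which implies the claim. ■

For real data, $\delta$ can be arbitrarily small. For integer data, it obeys the following bounds.

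*Theorem 2:* Let Assumptions 1 and 2 hold, and let $C$ and $E$ be integer matrices.

(a) If $d\ge1$ and $\dim\mathcal N(C)\le d$, then

$$\tau\le(L_g+1/m_g)\,h^{6n+35d^2}.$$

(b) Suppose that $C$ consists of all but $d\ge1$ rows of the identity. Suppose also that the principal submatrix of $A$ on the $d$ omitted coordinates is block diagonal, with blocks of size at most $s$. Then

$$\tau\le(L_g+1/m_g)\,\sigma^{-2}\,h^{39sd}.$$

*Proof:* Since $1600\le h^{11}$, Theorem 1 gives $\tau\le(L_g+1/m_g)h^{17}/(\sigma\delta)^2$. The bounds on $1/\delta$ derived below are trivial if $\delta=1$. We may therefore take a unit vector $x\in\mathcal K^\perp$ and $\mu\in[0,h^2]$ that attain equality in (5).

We use the following observation twice. An $A$-invariant subspace of $\mathcal N(C)$ is spanned by eigenvectors of $A$, so by Assumption 2 it is contained in $\mathcal K$.

(a) Let $R$ be obtained by stacking $CA,\ldots,CA^d$, so that $\|R\|\le h^{2d+2}$. The subspaces $\mathcal W_j:=\bigcap_{i\le j}\mathcal N(CA^i)$, $j\geq0$, decrease from dimension at most $d$, and they remain constant once two consecutive ones agree. Hence $\mathcal W_d=\mathcal N(C)\cap\mathcal N(R)$ is $A$-invariant, and $x\perp\mathcal W_d$. Moreover,

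$$\|CA^ix\|\le h\|(A^i-\mu^iI)x\|+\mu^i\|Cx\|\le(i+1)h^{2i}\delta\le h^{3i}\delta,$$

so that $\|Cx\|+\|Rx\|\le2h^{3d}\delta$. Lemma 1 in the Appendix yields

$$1/\delta\le h^{2n+2d^2+5d+2},\qquad 1/\sigma\le h^n.$$

The resulting exponent in the bound on $\tau$ is $6n+4d^2+10d+21\le6n+35d^2$.

(b) Let $x_F$ collect the omitted coordinates. Let $\hat A$ be the corresponding principal submatrix of $A$, and let $B$ consist of the remaining entries of the same columns. Since $\|Cx\|\le\delta$ and $\|A-\mu I\|\le h^2$,

$$\|Bx_F\|\le\epsilon,\qquad\|(\hat A-\mu I)x_F\|\le\epsilon,\qquad\epsilon:=2h^2\delta.$$

If $\theta$ is an eigenvalue of $\hat A$ nearest to $\mu$, then $|\theta-\mu|\|x_F\|\le\epsilon$, and thus $\|(\hat A-\theta I)x_F\|\le2\epsilon$. Let $p$ be the characteristic polynomial of a block that has the eigenvalue $\theta$. It is monic with integer coefficients, its degree is at most $s$, and its roots lie in $[0,h^2]$.

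Let $R$ be the integer matrix that maps $x$ to

$$\big(p(\hat A)x_F,\;Bx_F,\;B\hat Ax_F,\;\ldots,\;B\hat A^{s-1}x_F\big).$$

Then $\|R\|\le h^{2s+2}$. We also have $\|p(\hat A)x_F\|\le2h^{2s-2}\epsilon$ and, as in part (a), $\|B\hat A^ix_F\|\le h^{3i}\epsilon$. Therefore $\|Cx\|+\|Rx\|\le h^{3s+3}\delta$.

If $x'\in\mathcal N(C)\cap\mathcal N(R)$, division by $p$ shows that $B\hat A^ix'_F=0$ for all $i\ge0$. This intersection is therefore $A$-invariant, and $x$ is orthogonal to it. Lemma 1 with $\gamma=1$ gives

$$1/\delta\le h^{2sd+2d+3s+4}\le h^{11sd},$$

and $17+22sd\le39sd$. ■

## IV. Lower Bounds on the Settling Time

A flat direction that is nearly an eigenvector of $A$ produces a long-lived oscillation, and no choice of $g$ can shorten it below the following bound.

*Theorem 3:* Let Assumption 1 hold, and let $v\in\mathcal N(C)\cap\mathcal K^\perp$ be a unit vector. With $\omega:=\|Ev\|>0$ and $r:=\|Av-\omega^2v\|$,

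$$\tau\ge\tau_v:=\frac{\omega}{2r}.$$

In particular, Assumption 2 is necessary for global exponential stability. If $g$ is quadratic, then the linear system (3) on $\mathcal S$ also has an eigenvalue with real part at least $-2n/\tau_v$.

*Proof:* The curve $\bar z(t):=(v\cos\omega t,\ \omega^{-1}Ev\sin\omega t)$ has unit norm and satisfies $C\bar x=0$ and $\|\dot{\bar z}-J\bar z\|\le r/\omega$. Start (3) at $\bar z(0)\in\mathcal S$, and set $e:=\tilde z-\bar z$. Because $C\bar x=0$,

$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|e\|^2\le-\langle\widetilde{\nabla g},C\tilde x\rangle+(r/\omega)\|e\|\le(r/\omega)\|e\|.$$

Hence $\|\tilde z(t)\|\ge1-rt/\omega$, which proves $\tau\ge\tau_v$. An eigenvector that violates Assumption 2 lies in $\mathcal R(E^T)\subseteq\mathcal K^\perp$ and has $r=0$.

For quadratic $g$, write (3) on $\mathcal S$ as $\dot{\tilde z}=K\tilde z$. Then $K+K^*\preceq0$ and $\dim\mathcal S\le2n$. Let $-\alpha$ be the largest real part of an eigenvalue of $K$, and assume $\alpha>0$, as there is otherwise nothing to prove.

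We use a crude form of a resolvent bound of Davies and Simon [14]. The matrix $Q:=(\mathrm i\omega I-K)^{-1}$ satisfies $Q+Q^*\succeq0$. In a Schur basis it is triangular, with diagonal entries of modulus at most $1/\alpha$. The $2\times2$ principal minors of $Q+Q^*$ then bound every entry of $Q$ by $2/\alpha$, so $\|Q\|\le4n/\alpha$. On the other hand, the vector $\xi:=(v,-\mathrm iEv/\omega)$ has $\|\xi\|\ge1$ and $\|(\mathrm i\omega I-K)\xi\|=r/\omega$. Thus $\alpha\le4nr/\omega=2n/\tau_v$. ■

Our examples are built from the following tree $\mathcal T$, which has $4k+2$ vertices. Three paths leave a root $o$:

$$o\,a_1\cdots a_k,\qquad o\,b_1\cdots b_{k+1},\qquad o\,u_1\cdots u_k.$$

In addition, a leaf $w_i$ is attached to each $u_i$. For an integer $H\ge3$, let $M$ be the symmetric matrix with entries $-1$ on the edges of $\mathcal T$, diagonal entries $H$ at the $a_i$ and $-H$ at the $b_i$, and zeros elsewhere. Lemma 2 in the Appendix shows that no eigenvector of $M$ vanishes at $u_k$, and that there is an eigenpair $(\lambda,\phi)$ with

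$$|\lambda|\le\tfrac18,\qquad\phi(o)=1,\qquad\varepsilon:=\phi(u_k),\qquad0<|\varepsilon|\le(H-1)^{-2k^2}. \tag{7}$$

The first two paths almost cancel each other, which places $\lambda$ exponentially close to zero. Each leaf would block transmission completely at $\lambda=0$, as in a Fano antiresonance [15]. At the actual $\lambda$, each of the $k$ leaves attenuates the eigenvector by an exponentially small factor.

*Theorem 4:* For all integers $h\ge9$ and $1\le d<n$, there are integer matrices $C$ and $E$ with $n$ columns that satisfy Assumption 2, have all nonzero singular values in $[1,h]$, and have $\dim\mathcal N(C)\le d$, such that

$$h^{(n+d^2)/55}\le\tau<\infty$$

for every $g$, $c$, and $q$ that satisfy Assumption 1.

*Proof:* Finiteness follows from Theorem 1. For the lower bound we give two examples, both with $\mathcal K=\{0\}$.

First, let $E=\mathbf{diag}(1,\ldots,1,0)$ and $(Cx)_i=x_i-(h-1)x_{i+1}$ for $i<n$. The singular values of $C$ lie in $[h-2,h]$. Its null space is spanned by a unit vector $v$ with $0<v_n\le(h-1)^{1-n}$, and Assumption 2 holds because $v_n\ne0$. Here $\omega^2=1-v_n^2\ge3/4$ and $r\le\|Av-v\|=v_n$. Theorem 3 gives

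$$\tau\ge(h-1)^{n-1}/3\ge h^{n/5}.$$

If $d\le5$, then $n+d^2\le6n$ and we are done.

Second, for $d\ge6$, take $k=\lfloor(d-2)/4\rfloor\ge d/10$ and $H=h+1$. Attach a new vertex $*$ to $u_k$. Use one variable for each vertex of the enlarged tree, and add further variables to reach $n$. Let $C$ select all variables outside $\mathcal T$. The rows of $E$ represent the following linear forms:

- $x_\nu-x_{\nu'}$ for every edge $\nu\nu'$ of the enlarged tree;
- $x_*$;
- four integer multiples of $x_\nu$ for every $\nu\in\mathcal T$, with coefficients whose squares sum to $H+3+M_{\nu\nu}-\deg\nu\ge1$.

Degrees refer to the enlarged tree, and the coefficients exist by Lagrange's four-square theorem.

The submatrix of $A$ on $\mathcal T$ is $M+(H+3)I$. On the enlarged tree $A\succeq I$, and on the further variables $A$ vanishes. Absolute row sums give $\|A\|\le2H+6\le h^2$.

If an eigenvector of $A$ were supported on $\mathcal T$, the equation at $*$ would force it to vanish at $u_k$, contrary to Lemma 2. So Assumption 2 holds. For $v=\phi/\|\phi\|$, the vector $Av-(H+3+\lambda)v$ is supported at $*$. Thus $\omega^2=H+3+\lambda\ge4$ and $r\le|\varepsilon|$. By Theorem 3 and (7),

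$$\tau\ge h^{2k^2}\ge h^{d^2/50}.$$

Finally, $\max(n/5,\,d^2/50)\ge(n+d^2)/55$. ■

*Remark 1:* Some arithmetic restriction on the data is unavoidable. Take $E=\mathbf{diag}(1,0)$ and $C=[\,\sin\vartheta\;\;{-\cos\vartheta}\,]$ with $0<\vartheta<\pi/2$. All nonzero singular values equal one and Assumption 2 holds, but Theorem 3 gives $\tau\ge1/(2\sin\vartheta)$.

## V. A Network Example

Let $E$ be the edge-node incidence matrix of a simple connected graph, and let $q=0$. Then $A$ is the graph Laplacian and $\underline\sigma^2(E)$ is the algebraic connectivity. Each node is of one of two kinds:

- An *anchor* has an $m_g$-strongly convex scalar cost with an $L_g$-Lipschitz derivative.
- A *relay* has zero cost.

The objective is the sum of the costs, so $C$ selects the anchors. We assume that there is at least one anchor, which gives $\mathcal K=\{0\}$. A *cluster* is a connected component of the subgraph induced by the relays.

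*Theorem 5:* There is an absolute constant $\sigma_0\in(0,1]$ with the following property. For integers $\Delta\ge9$, $d\ge12$, and $6\le s\le d$, consider the networks that satisfy Assumption 2, have $\underline\sigma(E)\ge\sigma_0$ and maximum degree at most $\Delta$, and have at most $d$ relays in clusters of size at most $s$.

(a) Every such network satisfies

$$\tau\le(L_g+1/m_g)\,\sigma_0^{-2}\,(2\Delta)^{20sd}.$$

(b) One of them, with at most $d\Delta$ nodes and with every relay adjacent to an anchor, satisfies

$$\tau\ge\Delta^{sd/960}$$

for all choices of the anchor costs.

*Proof:* Part (a) is Theorem 2(b) with $h=\sqrt{2\Delta}$. If there are no relays, it follows from Theorem 1 with $\delta=1$. We prove (b) in four steps.

*Construction.* Set

$$H=\Big\lfloor\frac{\Delta-3}2\Big\rfloor,\qquad s'=\min(s,d/2),\qquad k=\Big\lfloor\frac{s'-2}4\Big\rfloor,\qquad\ell=\Big\lfloor\frac d{8k+4}\Big\rfloor,$$

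so that $H\ge3$ and $k,\ell\ge1$. The relays form $2\ell$ disjoint copies $\mathcal T_j^\pm$ of $\mathcal T$, $j=1,\ldots,\ell$. We write $\nu_j^\pm$ for the copy of a vertex $\nu$ in $\mathcal T_j^\pm$. There are at most $d$ relays, and each cluster has $4k+2\le s$ of them. Anchors are added as follows.

1. For each $j$ and each sign, a *link* anchor is joined to the copy of $u_k$ in $\mathcal T_j^\pm$. If $j<\ell$, it is also joined to the root of $\mathcal T_{j+1}^\pm$.
2. For each $\nu$ and $j$, new *shared* anchors are joined to both $\nu_j^+$ and $\nu_j^-$ until these relays have degree $H+3+M_{\nu\nu}$. Before this step, the copies of $b_i$ have degree at most two and all other relays have degree at most four. Thus every relay receives at least one shared anchor.
3. One more anchor is added if their number is odd, and the anchors are joined by a cubic graph with algebraic connectivity at least $\lambda_0$.

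There is an absolute $\lambda_0>0$ for which such a simple cubic graph exists on every even number of at least four vertices. Indeed, random cubic graphs have isoperimetric number bounded away from zero with probability tending to one [16], and Cheeger's inequality [17] converts this into a spectral gap. Any connected cubic graph serves for the finitely many remaining sizes.

Relays have degree at most $2H+3\le\Delta$, and anchors have degree at most five. The number of nodes is at most $d+d/6+d\Delta/2+1\le d\Delta$. The submatrix of $A$ on each cluster is $M+(H+3)I$.

*Connectivity.* Assign to each relay $\nu$ a neighboring anchor $\nu'$, and use $x_\nu^2\le2(x_\nu-x_{\nu'})^2+2x_{\nu'}^2$. No anchor is adjacent to more than two relays, so

$$\|x\|^2\le5\|Cx\|^2+2\|Ex\|^2. \tag{8}$$

Apply (8) to $x-\bar x\mathbf 1$, where $\bar x$ is the mean of $x$ over the anchors. The cubic graph gives $\|C(x-\bar x\mathbf 1)\|^2\le\|Ex\|^2/\lambda_0$. If $x\perp\mathbf 1$, then $\|x\|\le\|x-\bar x\mathbf 1\|$, and hence

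$$\underline\sigma^2(E)\ge\sigma_0^2:=\frac{\lambda_0}{5+2\lambda_0}.$$

*Assumption 2.* Suppose that $Ax=\mu x$ and that $x$ vanishes on the anchors. On each cluster, $x$ is either zero or an eigenvector of $M$. The equations at the last two link anchors show that $x$ vanishes at the copies of $u_k$ in $\mathcal T_\ell^\pm$. By Lemma 2, it vanishes on $\mathcal T_\ell^\pm$. The preceding link anchors then give the same conclusion for $\mathcal T_{\ell-1}^\pm$, and induction yields $x=0$.

*A slow mode.* Let $v$ be zero on the anchors, and set

$$v(\nu_j^\pm)=\pm(-\varepsilon)^{j-1}\phi(\nu).$$

The equation $Av=(H+3+\lambda)v$ holds at every relay. It holds at the shared anchors because the two signs cancel, and trivially at an anchor with no relay neighbor. It holds at the link anchors with $j<\ell$ because $(-\varepsilon)^{j-1}\varepsilon+(-\varepsilon)^j=0$. At each of the last two link anchors, the residual has modulus $|\varepsilon|^\ell$.

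The residual is orthogonal to $v$, and $\|v\|\ge\sqrt2$. After normalizing $v$, we therefore have $\omega^2=H+3+\lambda\ge4$ and $r\le|\varepsilon|^\ell$. Theorem 3 and (7) give

$$\tau\ge\tau_v\ge(H-1)^{2k^2\ell}. \tag{9}$$

Finally, $k\ge s'/10\ge s/20$ and $\ell\ge d/(24k)$, so $2k^2\ell\ge sd/240$. Since $(H-1)^4\ge2H+4\ge\Delta$, the claim follows. ■

For $H=3$, $k=12$, and $\ell=1$, the network has degree at most nine, one hundred relays, and at most $900$ nodes. Inequality (9) gives $\tau\ge2^{288}>10^{86}$.

*Remark 2:* For quadratic costs, allowing a large prefactor in the exponential estimate does not help. By Theorem 3, the asymptotic decay rate on the network of Theorem 5(b) is at most $2d\Delta\cdot\Delta^{-sd/960}$.

*Remark 3:* The optimization problem itself is well conditioned. Adding $\frac12\|Ex\|^2$ to $f$ leaves its solution unchanged and amounts to stacking $E$ under $C$. Inequality (8) then gives $\delta^2\ge1/5$. By Theorem 1, the augmented flow on the same network settles in time $O(\Delta^3(L_g+1/m_g))$, independently of $d$ and $s$.

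## VI. Concluding Remarks

Global exponential stability of the primal-dual gradient flow extends to degenerate quadratic terms exactly when Assumption 2 holds. A rate that depends only on the moduli of $g$ and the extreme nonzero singular values does not extend. For integer data, one flat direction can make the settling time exponential in the number of variables. On bounded-degree expanders, $d$ relays can make it $\mathrm e^{\Theta(d^2)}$, and limiting their clusters to size $s\ge6$ reduces the worst case to $\mathrm e^{\Theta(sd)}$. These bounds concern the worst initial condition, and the best absolute constants in the exponents remain open.

## Appendix

*Lemma 1:* Let $C\neq0$ and $R$ be integer matrices with $n$ columns. Suppose that $\|C\|\le\gamma$, $\|R\|\le\Gamma$, and $\dim\mathcal N(C)\le d$, where $\gamma,\Gamma,d\ge1$. Then $\underline\sigma(C)\ge\gamma^{-n}$, and every $x\perp\mathcal N(C)\cap\mathcal N(R)$ satisfies

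$$\|x\|\le2\gamma^{2n}\Gamma^d\,(\|Cx\|+\|Rx\|).$$

The second conclusion also holds for $C=0$.

*Proof:* Let $C_0$ be a maximal set of independent rows of $C$, and let $P$ be the orthogonal projector onto $\mathcal N(C)$. The integer $\det(C_0C_0^T)$, taken to be one if $C_0$ is empty, lies in $[1,\gamma^{2n}]$. Every singular value of $C_0$ is at most $\gamma$, and therefore also at least $\gamma^{-n}$. Hence

$$\|(I-P)x\|\le\gamma^n\|Cx\|$$

for all $x$, which proves the first claim.

Choose at most $d$ rows $R_0$ of $R$ that extend $C_0$ to a basis of the joint row space. The Gram determinant of this basis is a positive integer, and it equals $\det(C_0C_0^T)\det(R_0PR_0^T)$. The product of the singular values of $R_0P$ is thus at least $\gamma^{-n}$, so each of them is at least $\gamma^{-n}\Gamma^{1-d}$.

The given $x$ lies in the joint row space, and so $Px$ lies in the row space of $R_0P$. In particular, $Px=0$ if $R_0$ is empty. Therefore,

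$$\|Px\|\le\gamma^n\Gamma^{d-1}\|R_0Px\|\le\gamma^n\Gamma^{d-1}\big(\|Rx\|+\Gamma\gamma^n\|Cx\|\big).$$

Adding the bounds on $\|Px\|$ and $\|(I-P)x\|$ completes the proof. ■

*Lemma 2:* For $H\ge3$ and $k\ge1$, no eigenvector of the matrix $M$ in Section IV vanishes at $u_k$, and $M$ has an eigenpair that satisfies (7).

*Proof:* Define $U_{-1}=0$, $U_0=1$, and $U_{j+1}=HU_j-U_{j-1}$. Induction gives $U_j\ge(H-1)^j$ and $U_j^2-U_{j-1}U_{j+1}=1$ for $j\ge0$. Let

$$\psi(o)=1,\qquad\psi(w_1)=-1,\qquad\psi(a_i)=\frac{U_{k-i}}{U_k},\qquad\psi(b_i)=(-1)^i\,\frac{U_{k+1-i}}{U_{k+1}},$$

and let $\psi$ be zero elsewhere. Substitution shows that $M\psi$ vanishes except at $o$, where

$$(M\psi)(o)=\frac{U_k}{U_{k+1}}-\frac{U_{k-1}}{U_k}=\frac1{U_kU_{k+1}}. \tag{10}$$

Now let $M\phi=\lambda\phi$, and put $u_0:=o$ and $\phi(u_{k+1}):=0$. The equations at $w_i$ and $u_i$, $1\le i\le k$, are

$$-\phi(u_i)=\lambda\phi(w_i),\qquad-\phi(u_{i-1})-\phi(u_{i+1})-\phi(w_i)=\lambda\phi(u_i). \tag{11}$$

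Together they imply

$$(1-\lambda^2)\,\phi(u_i)=\lambda\big(\phi(u_{i-1})+\phi(u_{i+1})\big). \tag{12}$$

Suppose that $\phi(u_k)=0$. We first show that $\phi$ vanishes at $o$ and at all $u_i$ and $w_i$. If $\lambda\ne0$, this follows from (12), used for $i=k,\ldots,1$, and then from (11). If $\lambda=0$, then $\langle\phi,M\psi\rangle=0$, so (10) gives $\phi(o)=0$, and (11) gives the rest.

On each of the paths $a_1\cdots a_k$ and $b_1\cdots b_{k+1}$, the vector $\phi$ is then either zero or an eigenvector of the corresponding submatrix of $M$. The spectra of these submatrices lie in the disjoint intervals $[H-2,H+2]$ and $[-H-2,-H+2]$, so $\phi$ vanishes on one of the paths. The equation at $o$ makes it vanish at the first vertex of the other path, and the three-term recurrence makes it vanish on all of that path. Thus $\phi=0$, which proves the first claim.

Since $M$ is symmetric and $\|\psi\|\ge1$, equation (10) provides an eigenvalue with

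$$|\lambda|\le(H-1)^{-2k-1}\le\tfrac18.$$

For a corresponding eigenvector $\phi$, downward induction in (12) gives

$$|\phi(u_i)|\le\frac{|\lambda|}{1-3\lambda^2}\,|\phi(u_{i-1})|\le2|\lambda|\,|\phi(u_{i-1})|,\qquad i=k,\ldots,1.$$

Hence $0<|\phi(u_k)|\le(2|\lambda|)^k|\phi(o)|$. We may normalize $\phi(o)=1$, and $(2|\lambda|)^k\le(H-1)^{-2k^2}$ yields (7). ■
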